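# k-MIP Transformers Approximate a Full-Attention Head at the Monte Carlo Rate, with Matching Lower Bounds on Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

k-MIP transformers attend to $k$ keys per query, and can approximate full attention when their depth is unlimited. We determine the rate for one softmax head with values in the unit ball and unrestricted logits. Fix $L$ layers, $H$ heads and $k$, and let the number of nodes $N$ grow. If the target head has dimension at least $16LHk$, the optimal worst-case mean squared error is asymptotically between $1/(16LHk)$ and $1/(LHk)$. The upper bound comes from sampling with random node features. The lower bound is the main result. It allows any width, precision and positional encoding, as well as message passing on a graph of bounded degree. For target heads of larger dimension, the same rate holds even when an oracle selects the keys, for as long as receptive fields have size at most $N^{1-\delta}$ with $\delta>0$ fixed.

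## Introduction

De Schouwer et al. [2026] place k-MIP attention inside GraphGPS [Rampášek et al., 2022] and prove that sufficiently many sparse layers approximate a full-attention transformer. Their theorem leaves open **how much accuracy each layer buys**.

There are two natural guesses. A node makes $s=LHk$ attention reads in total, which suggests the squared error $1/s$ of sampling. But each read returns a state that already summarizes other nodes, so a node can collect $(1+Hk)^L$ inputs. This suggests an error that falls exponentially with depth. We show that on large graphs the first guess is correct.

1. **A lookup bound.** Give every node a bit and $t$ random pointers. For fixed $L,H,k,t$ and $N\to\infty$, k-MIP GraphGPS on a bounded-degree graph recovers on average at most $4s+o(1)$ of the bits that a node points to. One full-attention head recovers all $t$.
2. **The optimal approximation rate.** In the same limit, the optimal worst-case squared error for one softmax head of dimension at least $16s$ is $\Theta(1/s)$.
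3. **A depth threshold.** For heads of sufficiently large dimension, and without message passing, the optimal squared error remains $\Theta_\delta(1/s)$ up to depth $(1-\delta)\log N/\log(1+Hk)$, however the keys are selected. With unrestricted width it is zero from depth $\log N/\log(1+Hk)$ onward.

**Earlier work.** Retrieving $O(\epsilon^{-2})$ perturbed keys estimates attention to error $\epsilon$ [Zharkov et al., 2026; Li, 2026], and our upper bound adapts this idea. Both papers also prove $\Omega(\epsilon^{-2})$ lower bounds, in models where a read returns one original key or value. Those bounds do not apply to deep networks.

The closest lower bound for deep top-$k$ networks is due to Ding [2026]. It separates networks with bounded state size from a two-layer full-attention transformer that computes Andreev's function. Depth enters that bound exponentially, and it gives no approximation rate for a single head.

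Our hard task is a variant of sparse averaging [Sanford et al., 2023]. It lies in $\mathsf{AC}^0$, so the circuit upper bound for hard attention [Hao et al., 2022] does not rule it out. Sources for individual proof techniques are credited where they are used.

## Method: Top-k Networks

We prove the lower bounds in a model that keeps only the selection rule of k-MIP attention. It is the bidirectional model of Ding [2026], with message passing added and the bound on state size removed.

**Definition 1 (Top-k Network).** Fix an undirected graph $G$ on $[N]$ of maximum degree at most $\Delta$. The initial state of node $i$ is a function of $i$ and its input $x_i$. Each of the $L$ layers does the following.

- Each of $H$ heads scores every pair $(i,j)$ by a function of $i$, $j$ and their two states.
- For each head, node $i$ selects the $k\le N$ nodes of highest score. Ties are broken in a fixed order.
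- The new state of $i$ is a function of its old state and of the names and states of its selected nodes and its neighbours in $G$.

The output of a node is a function of its last state. All functions and state spaces are arbitrary. The network may be randomized, meaning that it is drawn at random, independently of the input.

This includes k-MIP GraphGPS of any width and precision, with node-wise normalization, any encodings computed from $G$, and random node features. Fixed attention patterns of bounded degree can be made part of $G$. Throughout,

$$s=LHk .$$

## Expressive Power of k-MIP GraphGPS

**Definition 2 ($t$-Lookup).** Partition $[N]$ into classes $V_1,\dots,V_t$, each of size at least $\lfloor N/t\rfloor$. The input of node $i$ is $x_i=(y_{i1},\dots,y_{it},\xi_i)$. Here $y_{ir}$ is uniform in $V_r$, $\xi_i$ is a uniform sign, and all choices are independent. We call $(i,r)$ a *pointer* and $y_{ir}$ its *target*. Node $i$ must output $(\xi_{y_{i1}},\dots,\xi_{y_{it}})$.

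**Theorem 1 (Lookup Theorem).** *Fix $L,H,k,\Delta,t$. As $N\to\infty$, every top-$k$ network with real outputs $F_{ir}$ satisfies*

$$\frac1N\sum_{i=1}^N\sum_{r=1}^t\mathbb E\,(F_{ir}-\xi_{y_{ir}})^2\ \ge\ t-4s-o(1).$$

*The $o(1)$ term is uniform over networks and graphs with these parameters.*

For $t\ge s$, reading $s$ targets directly gives error $t-s$. The theorem is therefore tight up to the factor 4. Its proof is in Appendix A.

**Three Consequences:**

**1. Depth replaces sparsity only linearly.** One top-$t$ head of dimension $2t$ solves $t$-lookup exactly, and one full-attention head does so with vanishing error (Appendix B). A top-$k$ network with vanishing error needs $LHk\ge t/4$.

**2. The product $LHk$ gives a hierarchy.** If $L'H'k'>4LHk$, then networks with parameters $(L',H',k')$ solve a lookup task on which networks with parameters $(L,H,k)$ have error bounded away from zero. It does not matter how either product is factored.

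**3. Width, encodings and fixed edges do not help.** None of them appears in the bound $t-4s$. The same holds for the degree $\Delta$, because $G$ is fixed before the pointers are drawn.

**Key insight:** The pointers of any *one* node can be resolved in $O(\log t)$ layers with $H=k=1$. Other nodes fetch the bits and merge them along a tree. The theorem shows that this help cannot be given to all nodes at once, however much information is packed into a state.

## Optimal Approximation of Full Attention

**Definition 3 (Approximation Error).** Let $\mathcal X_{N,d}$ be the set of inputs $X=(q_i,\kappa_i,z_i)_{i\le N}$ with queries, keys and values in $\mathbb R^d$ and $\|z_i\|_2\le1$. For a network $F$ and $U\subseteq\mathcal X_{N,d}$, put

$$\mathrm{Att}(X)_i=\frac{\sum_j e^{\langle q_i,\kappa_j\rangle}z_j}{\sum_j e^{\langle q_i,\kappa_j\rangle}},\qquad
\mathrm{err}(F,U)=\sup_{X\in U}\frac1N\sum_i\mathbb E\,\|F(X)_i-\mathrm{Att}(X)_i\|_2^2 .$$

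The expectation is over the randomness of $F$.

**Theorem 2 (Optimal Rate Theorem).**

*(a) Fix $L,H,k,\Delta$ and $d\ge16s$. There are finite sets $U_N\subset\mathcal X_{N,d}$ such that, as $N\to\infty$, every top-$k$ network satisfies*

$$\mathrm{err}(F,U_N)\ge\frac1{16s}-o(1).$$

*(b) For all $L,H,d$, all $N\ge k$, every compact $U\subset\mathcal X_{N,d}$ and every $\eta>0$, there is a k-MIP transformer with $L$ layers and $H$ heads such that*

$$\mathrm{err}(F,U)\le\frac1s+\eta .$$

*It uses i.i.d. random node features and a node-wise ReLU encoder and readout. Its residual width is polynomial in $s,d,1/\eta$. The size of the readout may depend on $N$ and $U$.*

The proof is in Appendix B.

**Key insight:** Suppose that $L,H,k$ must deliver root mean square error $\epsilon$ for every $N$ and every compact input set in dimension $d$. Then $LHk\ge\min(d,\epsilon^{-2})/16$ is necessary, and $LHk>\epsilon^{-2}$ is sufficient.

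**Note:** Part (a) needs $N$ to be very large compared with $s$, and its hard queries have norms that grow with $N$. It makes no claim about uniformly bounded logits.

## A Depth Threshold for Sparse Attention

We next let $L,H,k$ grow with $N$ and remove all restrictions on how keys are chosen. The price is a larger dimension for the target head.

**Definition 4 (Oracle Network).** An oracle network is defined as in Definition 1, with two changes. The selected nodes are arbitrary functions of the entire input. Also, all nodes start with a common $N$-bit message, which is an arbitrary function of the entire input.

This covers selection by hashing, clustering or learned indexers. It also covers virtual nodes whose states hold at most $N$ bits in total. Let $D=(1+Hk+\Delta)^L$, which bounds the size of a receptive field.

**Theorem 3 (Threshold Theorem).**

*(a) Let $0<\delta<1$, $N\ge N_0(\delta)$ and $D\le N^{1-\delta}$. For every graph $G$ of degree at most $\Delta$ there is a finite set $U\subset\mathcal X_{N,d}$, with $d=O_\delta(Ds^6\log^2N)$, on which every oracle network satisfies*

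$$\mathrm{err}(F,U)\ge\frac{\delta}{25s}.$$

*All inputs in $U$ have the same attention matrix.*

*(b) If $(1+Hk)^L\ge N$, some top-$k$ network computes $\mathrm{Att}$ exactly.*

The proof is in Appendix C.

**Key insight:** In the setting of part (a), Theorem 2(b) shows that k-MIP attention is within a factor $O(1/\delta)$ of every sparse mechanism with the same $L,H,k$. This includes mechanisms that know the attention matrix in advance.

## Key Takeaways

- For fixed $L,H,k$, large graphs and head dimension at least $16LHk$, the worst-case cost of replacing a softmax head by k-MIP layers is a **squared error of order $1/(LHk)$**.
- In this regime, **depth, heads and $k$ matter only through their product**, up to a constant factor.
- In high dimension, **no other rule for selecting keys improves the rate** while receptive fields have size at most $N^{1-\delta}$.
- It remains open whether dimension polynomial in $s$ and $\log N$ suffices for the lower bound at all such depths.

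## References

Alok Aggarwal and Jeffrey S. Vitter. The input/output complexity of sorting and related problems. *Communications of the ACM*, 31(9), 1988.

József Balogh, Robert Morris, and Wojciech Samotij. Independent sets in hypergraphs. *Journal of the AMS*, 28, 2015.

Michael A. Bender, Gerth Stølting Brodal, Rolf Fagerberg, Riko Jacob, and Elias Vicari. Optimal sparse matrix dense vector multiplication in the I/O-model. *Theory of Computing Systems*, 47, 2010.

Edith Cohen and Haim Kaplan. Summarizing data using bottom-k sketches. In *PODC*, 2007.

Jonas De Schouwer, Haitz Sáez de Ocáriz Borde, and Xiaowen Dong. k-Maximum inner product attention for graph transformers and the expressive power of GraphGPS. *ICLR GRaM Workshop*, 2026. arXiv:2604.03815.

Youlong Ding. Average-case lower bounds for sparse-attention LLMs. arXiv:2611.39147, 2026.

Helmut Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4), 1992.

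Dmitry Gavinsky, Shachar Lovett, Michael Saks, and Srikanth Srinivasan. A tail bound for read-k families of functions. *Random Structures & Algorithms*, 47, 2015.

Rosario Gennaro and Luca Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. In *FOCS*, 2000.

Yiding Hao, Dana Angluin, and Robert Frank. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. *Transactions of the ACL*, 10, 2022.

David Haussler and Emo Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

Daniel J. Kleitman and Kenneth J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

Runguo Li. Certified sparse attention via perturbed retrieval. arXiv:2610.24991, 2026.

Nathan Linial, Yishay Mansour, and Noam Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3), 1993.

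Stephen Mussmann and Stefano Ermon. Learning and inference via maximum inner product search. In *ICML*, 2016.

Ladislav Rampášek, Michael Galkin, Vijay Prakash Dwivedi, Anh Tuan Luu, Guy Wolf, and Dominique Beaini. Recipe for a general, powerful, scalable graph transformer. In *NeurIPS*, 2022.

Clayton Sanford, Daniel Hsu, and Matus Telgarsky. Representational strengths and limitations of transformers. In *NeurIPS*, 2023.

David Saxton and Andrew Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201, 2015.

Stepan Zharkov, Krish Singal, Ashwin Padaki, and Alexandr Andoni. Attention via black-box vector search. arXiv:2610.10135, 2026.

## Appendix A: Proof of Theorem 1

By averaging, we may assume that the network is deterministic. Constants $C$ and implicit constants depend only on $L,H,k,\Delta,t$, and $N$ is large.

The main difficulty is that a node also learns something about the keys it does *not* select. We first confine all the information held by nodes to a sparse hypergraph (A.1–A.3). In this hypergraph, the targets of a typical node are far apart once that node is removed (A.4). It follows that one read serves at most two pointers (A.5). Finally, we relate served pointers to the sensitivity of the outputs (A.6).

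### A.1 Views

Put $T=L(Hk+\Delta)$. Let $\Omega_0$ be the set of pairs $(u,a)$ in which $u$ is a node and $a$ is a possible input. Let $\Omega_\tau=\Omega_{\tau-1}\times\Omega_{\tau-1}$ for $1\le\tau\le T$. Then $|\Omega_\tau|\le N^C$.

An element of $\Omega_\tau$ is called a *view*, and is a list of $2^\tau$ pairs. Its *owner* is its first node, and its *support* is the set of all its nodes. It is *consistent* with $x$ if each of its pairs $(u,a)$ has $a=x_u$.

**Lemma 1.** *There are total orders $\succ_\omega$ on $\Omega_{\tau-1}$, one for each $\omega\in\Omega_{\tau-1}$ and $1\le\tau\le T$, with the following properties. Define*

$$\omega_u^0=(u,x_u),\qquad \omega_u^\tau=(\omega_u^{\tau-1},\omega_v^{\tau-1}),$$

*where $\omega_v^{\tau-1}$ is the highest of $\omega_1^{\tau-1},\dots,\omega_N^{\tau-1}$ in the order belonging to $\omega_u^{\tau-1}$. Then the output of $u$ is a function of $\omega_u^T$. In all but $s$ of the steps, $v$ is always $u$ or a neighbour of $u$ in $G$.*

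*Proof.* We simulate each layer by $Hk+\Delta$ steps. A view contains the earlier views of its owner as prefixes. By induction, it therefore determines the owner's state after every completed layer, as well as the nodes that the owner has read.

For a step belonging to a given head, first rank the views whose owners $u$ has not yet read for this head above the others. Then rank by the head's score, and then by its tie rule. Remaining choices, including the states assigned to views that never occur, are arbitrary. In $k$ such steps, $u$ reads exactly the top $k$ nodes.

In each of the other $\Delta$ steps, rank first the views owned by the next neighbour of $u$, or by $u$ if no neighbour is left. The resulting view determines the new state. ∎

We say that $u$ *reads* $v$. The $s$ attention steps are *search steps*, and the others are *graph steps*. A pair $w=(u,\tau)$ is a *site* at $u$, and $\omega_u^\tau$ is the *actual view* at that site.

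### A.2 Sensitivity

Let $x^j$ be $x$ with the sign $\xi_j$ flipped. A site $w$ is *$j$-sensitive* if its views in $x$ and $x^j$ differ. Let $S_w$ be the number of such $j$.

**Lemma 2.** *There is an integer $\lambda$ with $\log N\le\lambda\le(\log N)^C$ such that $\mathbb E_\xi S_w^2\le\lambda^2$ for all pointers $y$ and all sites $w$.*

*Proof.* We use the circuit simulation of Hao et al. [2022]. Fix $y$, and let $g_\omega(\xi)$ indicate that $\omega$ is actual. At time 0 this is a literal or a constant. At later times,

$$g_{(\omega,\omega')}=g_\omega\wedge g_{\omega'}\wedge\bigwedge_{\omega''\succ_\omega\omega'}\neg g_{\omega''}.$$

Encode the view at $w$ with $O(\log N)$ bits. Each bit $f$ is an OR of some of the $g_\omega$. It thus has a circuit of depth $p=O(1)$ and size $n\le N^C$.

Regard $f$ as $\pm1$-valued. The theorem of Linial et al. [1993] states that

$$\sum_{|S|>m}\hat f(S)^2\le 2n\,2^{-m^{1/p}/20}.$$

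This is at most $N^{-2}$ for some polylogarithmic $m$. The number of single flips that change $f$ at $\xi$ equals $f(\xi)\sum_S|S|\hat f(S)\prod_{j\in S}\xi_j$. By Parseval's identity, its second moment is $\sum_S|S|^2\hat f(S)^2\le m^2+1$. The triangle inequality in $L^2$, applied over the bits, finishes the proof. ∎

### A.3 Containers

The next lemma follows the idea of the container method [Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015]. A short record of a run determines a small superset of its views.

**Lemma 3.** *Let $N^{-1/2}\le\eta\le1$. There is a family $\mathfrak F$ of sets of views, with $\log|\mathfrak F|\le C\eta N\log N$, such that for every input $x$ some $\mathcal C\in\mathfrak F$*

1. *contains all actual views of $x$, and*
2. *contains at most $(\eta^{-1}\log N)^C N$ views consistent with $x$.*

*Proof.* Given $x$, we construct sets $\mathcal C_\tau\subseteq\Omega_\tau$ and a record from which they can be recovered without knowing $x$. Start with $\mathcal C_0=\Omega_0$, which has $N$ consistent views. Suppose that $\mathcal C_{\tau-1}$ has at most $KN$ consistent views and contains the set $A$ of the $N$ actual views at time $\tau-1$.

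*Thresholds.* We use an ε-net argument [Haussler and Welzl, 1987]. Put $n_1=\lceil(1+\ln|\Omega_{\tau-1}|)/\eta\rceil$, and draw $\lceil\eta N\rceil$ independent uniform elements of $A$. For a fixed $\omega$, the sample misses the $n_1$ highest elements of $A$ under $\succ_\omega$ with probability at most $e^{-\eta n_1}<1/|\Omega_{\tau-1}|$. So some sample meets these elements for every $\omega$. Record such a sample.

Let $B_\omega\subseteq\Omega_{\tau-1}$ consist of the views that are at least as high under $\succ_\omega$ as the highest sampled view. Then $|B_\omega\cap A|\le n_1$, and $B_\omega$ contains the highest element of $A$.

*Pruning.* Put $n_2=n_1+K(n_1+1)/\eta$ and $\mathcal D=\mathcal C_{\tau-1}$. While some $B_\omega\cap\mathcal D$ has more than $n_2$ consistent views, record $\omega$ and the list $B_\omega\cap A$. Then delete from $\mathcal D$ all members of $B_\omega$ that are not on this list.

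No actual view is ever deleted. Each round deletes more than $K(n_1+1)/\eta$ consistent views. Hence there are at most $\eta N/(n_1+1)$ rounds, and they record at most $\eta N$ views in total.

Now set

$$\mathcal C_\tau=\{(\omega,\omega'):\ \omega\in\mathcal D,\ \omega'\in\mathcal D\cap B_\omega\}.$$

This set contains all actual views at time $\tau$ and at most $Kn_2N$ consistent views. It is determined by $\mathcal C_{\tau-1}$ and the record.

Take $\mathcal C=\bigcup_\tau\mathcal C_\tau$. Since $T$ is constant, property 2 follows. The whole record consists of $O(\eta N)$ views and separators, which gives the bound on $|\mathfrak F|$. ∎

### A.4 Targets Are Far Apart

Put $M=\lambda^5$. Give each node $j$ a uniform colour $\chi(j)\in[M]$, independently of everything else. Let $x^{(0)}=x$, and let $x^{(c)}$ be $x$ with all signs of colour $c$ flipped.

Apply Lemma 3 with $\eta=1/(M\log N)$ to obtain a container $\mathcal C^{(c)}$ for each $x^{(c)}$, $0\le c\le M$. There are $e^{O(N)}$ possible tuples of containers.

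Define a hypergraph $\Gamma$ on $[N]$ with three kinds of hyperedges:

- the supports of the views in $\mathcal C^{(c)}$ that are consistent with $x^{(c)}$, for each $c$;
- the sets $\{a,y_{ar}\}$, for all pointers $(a,r)$;
- the edges of $G$.

In particular, the support of every actual view of every $x^{(c)}$ is a hyperedge. There are at most $KN$ hyperedges, for a fixed polylogarithmic $K$, and each has at most $2^T$ nodes. Call a node a *hub* if it lies in more than $2^TK\lambda^4$ hyperedges. There are at most $N/\lambda^4$ hubs.

An *$i$-avoiding path* of length $m\ge0$ is a sequence of nodes $a_0,\dots,a_m$, none of them a hub or $i$, in which consecutive nodes share a hyperedge that does not contain $i$. Let $\mathrm{dist}_i(a,b)$ be the least length of such a path from $a$ to $b$, or $\infty$ if there is none. Define radii by

$$\rho_T=T,\qquad\rho_{\tau-1}=2\rho_\tau+2,\qquad R=\rho_0 .$$

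Call $i$ *good* if it is not a hub and, for every $r$, we have $\mathrm{dist}_i(y_{ir},a)>R$ whenever $a$ is a neighbour of $i$ in $G$ or $a=y_{ir'}$ with $r'\ne r$.

**Lemma 4.** *The expected number of nodes that are not good is $o(N)$.*

*Proof.* We use a compression argument in the style of Gennaro and Trevisan [2000]. Fix $\xi$ and $\chi$. Suppose that, for the pointers $y$, at least $N/\sqrt{\log N}$ non-hubs are not good.

For each such $i$, choose $r$, $a$ and an $i$-avoiding path of length at most $R$ from $y_{ir}$ to $a$. The hyperedges of this path cover a set $W_i$ of at most $2^TR$ nodes, and $i\notin W_i$. Join two of these nodes $i,i'$ when $i'\in W_i$ or $i\in W_{i'}$. The resulting graph has average degree at most $2^{T+1}R$. By Turán's theorem it has an independent set $I$ of size

$$m=\Big\lceil\frac{N}{(2^{T+1}R+1)\sqrt{\log N}}\Big\rceil .$$

The paths chosen for members of $I$ use only hyperedges disjoint from $I$.

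We now describe $y$. First give the containers, the set of hubs, the set $I$, and all targets of nodes outside $I$. These data determine all hyperedges disjoint from $I$, because the consistency of a view depends only on the inputs in its support.

Next, for each $i\in I$, give $r$, the targets $y_{ir'}$ for $r'\ne r$, and the choice of $a$ among at most $t+\Delta$ options. The remaining target $y_{ir}$ can be reached from $a$ in at most $R$ steps, through non-hubs and known hyperedges. It is therefore one of at most $(1+4^TK\lambda^4)^R$ known nodes, and we give its index among them.

This description determines $y$. For each $i\in I$, it replaces a choice among at least $\lfloor N/t\rfloor$ values by polylogarithmically many options. The fraction of all $y$ that can be described in this way is at most

$$e^{O(N)}\,4^N\left(\frac{t(t+\Delta)(1+4^TK\lambda^4)^R}{\lfloor N/t\rfloor}\right)^m\le e^{O(N)}N^{-m/2}=o(1).$$

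Since there are $o(N)$ hubs, the lemma follows. ∎

### A.5 One Read Serves at Most Two Pointers

Let $i$ be good. The pointer $(i,r)$ is *served at time $\tau$* if some actual view of $x$ at time $\tau$ has in its support both $i$ and a node $b$ with

$$\mathrm{dist}_i(y_{ir},b)\le\rho_\tau .$$

**Lemma 5.** *For every $x$ and $\chi$, at most $2sN+o(N)$ pointers are served at time $T$.*

*Proof.* No pointer is served at time 0, since supports are then singletons and $b\ne i$.

Consider a pointer $(i,r)$ that is first served at time $\tau\ge1$, and write $\rho=\rho_\tau$. Choose a witnessing view $(\omega_u^{\tau-1},\omega_v^{\tau-1})$ and a witnessing node $b$. Neither half of the view contains both $i$ and $b$, since the pointer would then be served at time $\tau-1$. We can therefore name the supports of the halves $E$ and $E'$ so that

$$i\in E\setminus E',\qquad b\in E'.$$

Both are hyperedges of $\Gamma$. Charge the pointer to the site $(u,\tau)$ and the half $E$.

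*No half of a site is charged twice.* Suppose that a second pointer $(i',r')$ has the same charge, with witness $b'$. Then $i'\in E\setminus E'$ and $b'\in E'$. Let $P$ be an $i'$-avoiding path of length at most $\rho$ from $y_{i'r'}$ to $b'$. There are three cases.

- **$i'=i$.** Go from $y_{ir}$ to $b$, through $E'$ to $b'$, and backwards along $P$. This gives $\mathrm{dist}_i(y_{ir},y_{ir'})\le2\rho+1\le R$, although $i$ is good.
- **$i'\ne i$, and some hyperedge of $P$ contains $i$.** Since $i$ is not a hub, $\mathrm{dist}_{i'}(y_{i'r'},i)\le\rho$. The set $E$ contains $i'$ and $i$, so $(i',r')$ is served at time $\tau-1$.
- **$i'\ne i$, and no hyperedge of $P$ contains $i$.** As $b'\ne i$, the path $P$ is also $i$-avoiding. Go from $y_{ir}$ to $b$, through $E'$ to $b'$, backwards along $P$, and through the hyperedge $\{y_{i'r'},i'\}$ to $i'$. This gives $\mathrm{dist}_i(y_{ir},i')\le2\rho+2=\rho_{\tau-1}$. The set $E$ contains $i$ and $i'$, so $(i,r)$ is served at time $\tau-1$.

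Each case is a contradiction. Thus each step receives at most $2N$ charges.

*Graph steps receive $o(N)$ charges.* Suppose that $(u,\tau)$ is charged in a graph step. The two halves differ, so $\{u,v\}$ is an edge of $G$. Assume that neither $u$ nor $v$ is a hub, and let $e,e'$ be the owners of the halves $E,E'$. Then $\mathrm{dist}_i(y_{ir},e')\le\rho+1$.

If $e=i$, then $e'$ is a neighbour of $i$, which contradicts the goodness of $i$. If $e\ne i$, the edge $\{e,e'\}$ gives $\mathrm{dist}_i(y_{ir},e)\le\rho+2$, so $E$ serves the pointer at time $\tau-1$. This is also a contradiction.

Hence $u$ is a hub or a neighbour of one, and the step receives at most $2(\Delta+1)N/\lambda^4$ charges. Summing over all steps proves the lemma. ∎

### A.6 From Sensitive Pointers to Served Pointers

Call a node $j$ *clean* if no $j$-sensitive site is at a hub, and every $j$-sensitive site has the same view in $x^j$ as in $x^{(\chi(j))}$.

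**Lemma 6.** *The expected number of pointers whose target is not clean is $o(N)$.*

*Proof.* Fix $y$. The number of nodes $j$ that violate the first condition is at most

$$\sum_{w\text{ at a hub}}S_w\le\Big(\frac{(T+1)N}{\lambda^4}\Big)^{1/2}\Big(\sum_wS_w^2\Big)^{1/2}.$$

By Lemma 2, its expectation is at most $(T+1)N/\lambda$.

For the second condition, let $J$ contain each node independently with probability $1/M$. Let $\mathcal E_w$ be the event that flipping the signs in $J$ changes the view at $w$. Flipping them one at a time shows that $\Pr[\mathcal E_w]\le\mathbb E S_w/M\le\lambda^{-4}$.

The input $x^j$ has uniform signs, and has the same $j$-sensitive sites as $x$. The input $x^{(\chi(j))}$ arises from it by flipping an independent set of signs. That set is distributed as $J$ conditioned on $j\notin J$, an event of probability at least $1/2$. So the probability that $w$ violates the second condition for $j$ is at most

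$$2\Pr[w\text{ is $j$-sensitive and }\mathcal E_w].$$

The sum of these bounds over $j$ is $2\,\mathbb E[S_w\mathbf 1_{\mathcal E_w}]$, which is at most $2/\lambda$ by Cauchy–Schwarz. Summing over $w$, we conclude that the expected number of nodes that are not clean is $O(N/\lambda)$.

Now let $y$ be random. The number $n_j$ of pointers with target $j$ is binomial with mean at most $2t$, so $\mathbb E\sum_jn_j^2=O(N)$. By Cauchy–Schwarz, the expected sum of $n_j$ over the nodes that are not clean is $O(N/\sqrt\lambda)$. ∎

The following notion does not depend on the colouring or on $\Gamma$. A pointer $(i,r)$ with target $j$ is *linked in $x$* if there is a sequence $j=a_0,\dots,a_m$, with $m\le T$, such that:

- **(L1)** each $a_n$ differs from $i$ and has a $j$-sensitive site;
- **(L2)** each consecutive pair lies in the support of a view that omits $i$ and is held at a $j$-sensitive site in $x$ or in $x^j$;
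- **(L3)** some actual view of $x$ contains both $a_m$ and $i$.

Conditions (L1) and (L2) are unchanged when $x$ and $x^j$ are exchanged.

**Lemma 7.** *If $j=y_{ir}\ne i$ and the site $(i,T)$ is $j$-sensitive, then $(i,r)$ is linked in $x$ or in $x^j$.*

*Proof.* Let $(u,\tau)$ be $j$-sensitive, with $\tau\ge1$. We claim that $(v,\tau-1)$ is $j$-sensitive for $v=u$, or for a node $v$ that $u$ reads at step $\tau$ in one of the two runs.

If not, then $u$ uses the same order in both runs, and each run's winning view is present in both runs. The winners then coincide, so the view at $(u,\tau)$ does not change. This proves the claim.

The only $j$-sensitive site at time 0 is $(j,0)$. Going backwards from $(i,T)$, we therefore obtain $j$-sensitive sites $(u_\tau,\tau)$ with $u_0=j$ and $u_T=i$. For each $\tau\ge1$, the view at $(u_\tau,\tau)$ contains $u_{\tau-1}$ in at least one of the runs.

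Let $\tau$ be the first time at which the view at $(u_\tau,\tau)$ contains $i$ in one of the runs, and call that run $x'$. We have $1\le\tau\le T$, and the sequence $u_0,\dots,u_{\tau-1}$ satisfies (L1) and (L2).

Let $x''$ be a run whose view at $(u_\tau,\tau)$ contains $u_{\tau-1}$. If this view contains $i$, the pointer is linked in $x''$. If it omits $i$, we may append $u_\tau$ to the sequence while keeping (L1) and (L2). The view in $x'$ contains $u_\tau$ and $i$, so the pointer is linked in $x'$. ∎

**Proof of Theorem 1.** Suppose that $(i,r)$ is linked in $x$, that $i$ is good, and that $y_{ir}$ is clean. By cleanness, the linking sequence is an $i$-avoiding path in $\Gamma$, of length at most $T=\rho_T$. Every actual view is a prefix of an actual view at time $T$. Hence the pointer is served at time $T$.

Lemmas 4, 5 and 6 now show that the expected number of pointers linked in $x$ is at most $2sN+o(N)$.

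For a fixed pointer $(i,r)$, the map $x\mapsto x^{y_{ir}}$ preserves the input distribution. Also, $\Pr[y_{ir}=i]=O(1/N)$. Lemma 7 therefore gives

$$\sum_{i,r}\Pr\big[(i,T)\text{ is $y_{ir}$-sensitive}\big]\le4sN+o(N).$$

If $(i,T)$ is not $y_{ir}$-sensitive, then $F_{ir}$ takes the same value $f$ on $x$ and on $x^{y_{ir}}$. Its average squared error on these two inputs is $\frac12\big((f-1)^2+(f+1)^2\big)\ge1$. Summing over the $tN$ pointers proves the theorem. ∎

## Appendix B: Proof of Theorem 2

### B.1 Lower Bound

Regard $\mathbb R^{2t}$ as a sum of $t$ orthogonal planes. For $j\in V_r$, let $\kappa_j$ be the unit vector at angle $2\pi j/N$ in the $r$-th plane. Put

$$q_i=N^3\sum_r\kappa_{y_{ir}}.$$

Every target of $i$ has score $N^3$. Every other node has score at most $N^3\cos(2\pi/N)\le N^3-8N$. So a top-$t$ head averages exactly the values at the targets. For any values in the unit ball, full attention satisfies

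$$\Big\|\mathrm{Att}(X)_i-\frac1t\sum_rz_{y_{ir}}\Big\|_2\le2Ne^{-8N}.\tag{1}$$

For $j\in V_r$, let $z_j$ be $\xi_j$ times the $r$-th standard basis vector. The average in (1) is then the lookup answer divided by $t$.

Take $t=8s$, pad all vectors with zeros to dimension $d$, and let $U_N$ be the set of resulting inputs. The triple $(q_i,\kappa_i,z_i)$ is a function of $i$ and $x_i$. So if $F$ is a top-$k$ network on these inputs, Theorem 1 applies to the first $t$ coordinates of $tF$. The mean squared distance from $F$ to the average in (1) is therefore at least

$$\frac{t-4s-o(1)}{t^2}=\frac1{16s}-o(1).$$

The triangle inequality in $L^2$, together with (1), proves part (a). ∎

### B.2 Upper Bound

We perturb keys through an extra coordinate, as in Mussmann and Ermon [2016] and Zharkov et al. [2026]. We then extract a sample with replacement from the selected keys, an idea found in Cohen and Kaplan [2007].

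*Sampling.* Consider one head. Give each node $j$ an independent Poisson process of rate 1, with arrival times $g_{j1}<g_{j2}<\cdots$. Only the first $k$ times are supplied as features.

Fix a query $i$ and put $a_j=\langle q_i,\kappa_j\rangle$. The times $g_{jn}e^{-a_j}$ form a Poisson process of rate $e^{a_j}$. In the superposition of these $N$ processes, the nodes responsible for the first $k$ arrivals are independent samples from the softmax row of $i$.

Each of these arrivals belongs to one of the $k$ nodes with the earliest first arrival. Those nodes have the $k$ largest scores

$$a_j-\log g_{j1}=\big\langle(q_i,1),(\kappa_j,-\log g_{j1})\big\rangle,$$

so a k-MIP head selects exactly them.

*Reading the selected nodes.* Node $j$ also draws a uniform slot among $m$ slots. Its value vector holds

$$(1,\kappa_j,z_j,\log g_{j1},\dots,\log g_{jk})$$

in that slot, and zero elsewhere. The slot indicator and the random entries are supplied in this form as features. The encoder places $\kappa_j$ and $z_j$ using the identity

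$$ba=\mathrm{ReLU}\big(a+(2b-1)c\big)-cb\qquad(b\in\{0,1\},\ |a|\le c).$$

Suppose that the selected nodes have distinct slots. Each occupied slot of the head's output then holds one node's data multiplied by its attention weight. That weight is the first entry of the slot. Knowing $q_i$, a decoder can divide by the weights, sort the $k^2$ candidate arrival times, and average the values belonging to the first $k$.

Use independent features for all $LH$ heads, let each head write to its own coordinates, and set the MLPs inside the blocks to zero. Whenever decoding succeeds, the average over the heads equals the mean of $s$ independent samples with expectation $\mathrm{Att}(X)_i$. The samples have norm at most 1, so their mean has mean squared error at most $1/s$.

*Implementing the decoder.* Let $0<\theta<1$ and take $m=\lceil3LHk^2/\theta\rceil$. For a sufficiently large $c'$ and a sufficiently small $\gamma>0$, the following hold for all heads with probability at least $1-\theta$:

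- the nodes selected by $i$ have distinct slots;
- $|\log g_{jn}|\le c'$ for all $j$ and all $n\le k$;
- arrival $k+1$ of the superposition occurs at least $1+\gamma$ times as late as arrival $k$.

These choices are uniform in $X$ and $i$, because the law of the ratio of two arrival times does not depend on the rate.

On this event the attention weights of the selected nodes are bounded away from zero, uniformly over the compact set $U$. The decoder's input then lies in a fixed compact set. On that set, each head has exactly $k$ occupied slots, with weights bounded below and bounded data, and the first $k$ candidate times are separated from the others. The decoder is continuous there.

Approximate the decoder within $\theta$ on this set by a ReLU MLP, and clip its output coordinates to $[-1,1]$. Outside the event, the squared error is at most $4d$. Hence

$$\mathrm{err}(F,U)\le(s^{-1/2}+\theta)^2+4d\theta\le\frac1s+7d\theta .$$

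Taking $\theta=\min(\eta,1)/(7d)$ proves part (b). ∎

## Appendix C: Proof of Theorem 3

The first step below counts communication patterns, as in the lower bounds of Aggarwal and Vitter [1988] and Bender et al. [2010]. Their models restrict what may be done with the data. The second step handles arbitrary states, and selections that depend on the values.

We use the following inequality of Finner [1992], in the manner of Gavinsky et al. [2015]. Let $f_1,\dots,f_N$ be nonnegative functions of independent random variables. If each variable occurs in at most $\Lambda\ge1$ of the functions, then

$$\mathbb E\prod_if_i\le\prod_i\big(\mathbb Ef_i^\Lambda\big)^{1/\Lambda}.\tag{2}$$

**Lemma 8.** *Let $N\ge4$, $1\le m<t\le N$ and $\gamma=12t+2\log_2N$. Suppose that*

$$N^s\Big(\frac{2etD}{mN}\Big)^m\le\frac12,\qquad d\ge192\,\gamma Dt^4s\ln N .$$

*Then there are pointers $y$ with the following property. For independent uniform values $z_j\in\{\pm d^{-1/2}\}^d$, every oracle network on $G$ satisfies*

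$$\frac1N\sum_i\mathbb E\Big\|F_i-\frac1t\sum_rz_{y_{ir}}\Big\|_2^2\ge\frac{t-m-1}{t^2}.$$

*Proof.* **Step 1: choosing the pointers.** A *pattern* lists all selections made by all nodes. There are at most $N^{sN}$ patterns. Together with $G$, a pattern determines receptive fields $R_1,\dots,R_N$, each of size at most $D$.

Draw $y$ as in Definition 2. For a fixed pattern, the number of pointers with $y_{ir}\in R_i$ is a sum of independent indicators with mean at most $2tD$. Such a sum with mean at most $\mu$ reaches $a$ with probability at most $(e\mu/a)^a$. By the first hypothesis and a union bound, some pattern has $mN$ or more such pointers with probability at most $2^{-N}$.

The number of pointers with a given target has mean at most $2t$. By the same tail bound, some node is the target of more than $\gamma$ pointers with probability at most $N2^{-\gamma}\le1/N$.

Fix $y$ for which neither event occurs. This choice does not depend on the network.

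**Step 2: bounding the error.** We may assume that the network is deterministic. We may also clip its output coordinates to $[-d^{-1/2},d^{-1/2}]$, since this cannot increase the error.

A *transcript* $\pi$ consists of a pattern and a common message. There are at most $e^P$ transcripts, where $P=2sN\ln N$. Run the network with its transcript forced to equal $\pi$. The output of $i$ then depends only on the values in $R_i$. Let $e_i^\pi(z)$ be its squared error.

Call a node *heavy* if it lies in more than $2\gamma D$ receptive fields. There are at most $N/(2\gamma)$ heavy nodes, so at most $N/2$ pointers have heavy targets. Put

$$\mu_i^\pi=t^{-2}\,\#\{r:\ y_{ir}\notin R_i\text{ and $y_{ir}$ is not heavy}\}.$$

Then, for every $\pi$,

$$\sum_i\mu_i^\pi\ge N(t-m-\tfrac12)/t^2.\tag{3}$$

Condition on the values at the heavy nodes and in $R_i$. The error $e_i^\pi$ is now a sum of $d$ independent terms in $[0,4/d]$. Its mean is at least the total variance of the unseen part of the target, which is $\mu_i^\pi$. Hoeffding's lemma gives, for every $\theta>0$,

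$$\mathbb E\,e^{\theta(\mu_i^\pi-e_i^\pi)}\le e^{2\theta^2/d}.$$

By averaging, this remains true when we condition only on the heavy values. Every other value occurs in at most $2\gamma D+\gamma\le\Lambda:=3\gamma D$ of the errors. Inequality (2) therefore yields

$$\mathbb E\exp\Big(\theta\sum_i(\mu_i^\pi-e_i^\pi)\Big)\le e^{2\theta^2\Lambda N/d}.$$

Summing over transcripts and applying Jensen's inequality,

$$\mathbb E\max_\pi\sum_i(\mu_i^\pi-e_i^\pi)\le\min_{\theta>0}\Big(\frac P\theta+\frac{2\theta\Lambda N}d\Big)=\sqrt{\frac{8\Lambda NP}d}\le\frac N{2t^2}.$$

On each input, the true run agrees with the run forced to its own transcript. Combining the last display with (3) proves the lemma. ∎

**Proof of Theorem 3(a).** Take $m=\lceil2s/\delta\rceil\le3s/\delta$ and $t=2m$. Since $s\le D\le N^{1-\delta}$, we have $t\le N$ for $N\ge N_0(\delta)$. For such $N$ we also have

$$\frac{2etD}{mN}\le4eN^{-\delta}\le\tfrac12N^{-\delta/2}.$$

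So the first hypothesis of Lemma 8 holds. The second holds for some $d=O_\delta(Ds^6\log^2N)$, and this $d$ exceeds $2t$. The lemma gives a mean squared error of at least

$$\frac{m-1}{4m^2}\ge\frac1{8m}\ge\frac\delta{24s}.$$

Let $U$ consist of the inputs whose queries and keys encode $y$ as in Appendix B.1, and whose values lie in $\{\pm d^{-1/2}\}^d$. By (1) and the triangle inequality in $L^2$,

$$\sqrt{\mathrm{err}(F,U)}\ge\sqrt{\frac\delta{24s}}-2Ne^{-8N}\ge\sqrt{\frac\delta{25s}}$$

for $N\ge N_0(\delta)$. ∎

**Proof of Theorem 3(b).** In layer $\ell$, let node $i$ select a set that includes the nodes $i+a(1+Hk)^{\ell-1}\bmod N$ for $1\le a\le Hk$, and let it keep everything it receives. By induction, after $\ell$ layers it holds the inputs of the nodes $i,i+1,\dots,i+(1+Hk)^\ell-1$ modulo $N$. After $L$ layers it holds the entire input, and it outputs $\mathrm{Att}(X)_i$. ∎
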